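# One-Shot Federated Conformal Prediction at Every Level

Claude

*Autonomous unpublished manuscript*

## Abstract

In one-shot federated conformal prediction, $m$ agents holding $n$ calibration scores each send a single short message to a server. If the miscoverage rate $\alpha$ is fixed beforehand, one score per agent gives the centralized rate. We determine what is possible when the same messages must serve every $\alpha$, as conformal p-values and predictive distributions require. With $r\ge2$ scores per agent, the distribution-free minimax error of the training-conditional coverage is, up to universal constants,
$$\frac1{\sqrt{mn}}+\frac{\log n}{\sqrt{mnr}}+\frac1{mr}.$$
With one score it is $m^{-1/2}n^{-1/4}+m^{-1}$. Hence, when $m\ge n$, order $\log^2n$ scores per agent are necessary and sufficient for the centralized rate, whereas the guarantees of quantile summaries require $\sqrt n$. We also find the exact asymptotic constant for every fixed $r\ge 2$, and show that order $\log^3n$ scores are necessary and sufficient for centralized accuracy at all small levels. The lower bounds allow any finite number of additional bits. They also cover agents that send arithmetic functions of their scores.

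## 1 Introduction

Conformal prediction (CP) turns a trained predictor into a set-valued one. Given a miscoverage rate, or *level*, $\alpha\in(0,1)$, it uses calibration data to build a set such that a test point $(X,Y)$ satisfies
$$\mathbb P\big(Y\in\widehat{\mathcal C}_\alpha(X)\big)\ge1-\alpha. \tag{1}$$
In federated learning (FL), the calibration data are spread over $m$ agents with $n$ points each. Humbert et al. (2023) showed that (1) can be obtained from one score per agent with their quantile-of-quantiles estimator. They later proved that its training-conditional coverage can be as accurate as the centralized one, up to constants (Humbert et al., 2024).

The score that each agent sends is chosen according to $\alpha$, and a substantially different level needs a new round of communication. A centralized calibration set serves all levels. This is what makes conformal p-values (Bates et al., 2023) and predictive distributions (Vovk et al., 2019) possible, and it lets each user of a model choose a level. We therefore ask how many numbers each agent must send, once, for the server to calibrate at every level with centralized accuracy.

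The natural guess is $\sqrt n$. An agent knows the distribution function only to precision $n^{-1/2}$, so each of its order statistics appears to be useful for a range of levels of that width. Quantile summaries lead to the same number. With many agents, the true answer is exponentially smaller.

**Contributions.** We introduce FedCP-R, a method based on pairs of scores that we call *rulers*. An agent knows the probability mass between two nearby scores much more precisely than it knows the position of either. By laying rulers from different agents end to end, the server obtains an exactly unbiased estimator of the distribution function of the scores, and from it sets satisfying (1) at every level (Section 3). We then prove the following.

- The method is minimax optimal up to universal constants for all $m$, $n$ and $r\ge2$. A single score per agent can be polynomially worse (Theorem 4.2).
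- For fixed $r\ge2$ and many agents, the optimal error is asymptotically that of a Gaussian variable of variance $\log^2n/(\pi^2(r-1)mn)$ (Theorem 4.3).
- For $m\ge n$, matching the centralized error $\sqrt{\alpha/(mn)}$ at all levels $\alpha\ge1/(mn)$ takes order $\log^3n$ scores per agent (Theorem 4.4).

The lower bounds rest on a reduction showing that, without distributional assumptions, neither arithmetic nor extra bits improve on plain order statistics (Proposition 4.1).

## 2 Background and Related Work

### 2.1 Split Conformal Prediction

Fix a score function $s$, built from separate training data. Split CP (Papadopoulos et al., 2002) returns
$$\widehat{\mathcal C}_\alpha(x)=\{y:s(x,y)\le\widehat q_\alpha\},$$
where $\widehat q_\alpha$ is the $\lceil(N+1)(1-\alpha)\rceil$-th smallest of $N$ calibration scores. If the scores are i.i.d. with c.d.f. $F$, the coverage given the calibration data is $F(\widehat q_\alpha)$, and (1) reads $\mathbb EF(\widehat q_\alpha)\ge1-\alpha$.

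For continuous $F$, this coverage has a Beta distribution (Vovk, 2012). Its mean distance to $1-\alpha$ is $O(N^{-1/2})$ at all levels, and is of order $\sqrt{\alpha/N}$ for $1/N\le\alpha\le1/2$. With $N=mn$, these are our benchmarks.

### 2.2 Related Work

**Federated CP and quantile summaries.** Lu and Kalpathy-Cramer (2021) and Humbert et al. (2023, 2024) treat a level fixed in advance. Lu et al. (2023) merge local quantile summaries, which serve all levels and allow heterogeneous agents. The randomized summary of Huang et al. (2011) reaches error $\epsilon$ with $O(\sqrt m/\epsilon)$ items in total, which is essentially optimal for worst-case data (Huang and Yi, 2014). At $\epsilon=(mn)^{-1/2}$, this is $\sqrt n$ scores per agent. Our improvement uses the i.i.d. assumption.

**Bit constraints.** Distributed estimation with several samples per agent has been studied for finite alphabets and for smoothness classes (Acharya et al., 2021; Yuan et al., 2025). A bounded number of bits cannot solve our problem: the server would have finitely many possible thresholds, and $F$ may be supported between two of them.

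**Ranked set sampling.** Observing one order statistic from each of many samples is known as ranked set sampling. Our protocol for $r=1$ is essentially the estimator of Stokes and Sager (1988). Efficiency theory for fixed $n$ is developed by Huang (1997) and by Dümbgen and Zamanzade (2018).

**Techniques.** Ramsey reductions to comparison-based algorithms are classical (Moran et al., 1985), and Gui et al. (2026) use a reduction to rank-based rules in online CP. The arithmetic case of our reduction uses a special case of an inequality of Abhyankar (1956), which we reprove. Our chains of rulers borrow from multiscale random links (Kleinberg, 2000) and from the random-path method for electrical networks (Lyons and Peres, 2016). The factor $(\log n)/\pi$ in Theorem 4.3 is familiar from the norm of triangular truncation (Mathias, 1993).

## 3 Chained Rulers for Federated CP

### 3.1 Setup and Objective

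Agent $j\in\{1,\dots,m\}$ holds scores $S^{(j)}_1,\dots,S^{(j)}_n$. These and the test score are i.i.d. with a continuous c.d.f. $F$, on which nothing else is assumed. The letters $c,C$ denote positive universal constants, and $\asymp$ denotes equality up to such constants.

**Definition 3.1 (Protocol with budget $r$).** Let $1\le r\le n$. All parties share a random seed that takes finitely many values and is independent of the data. Each agent sends $r$ real numbers and a symbol from a finite alphabet, whose size may depend arbitrarily on $(m,n,r)$. The messages do not depend on $\alpha$. From them, the server computes a threshold $\widehat q_\alpha\in[-\infty,+\infty]$ for each $\alpha$. The protocol must be of one of two types.

- *Selection:* the numbers sent are scores of the agent, and all maps are Borel.
- *Arithmetic:* for each seed and level, each party runs a program of bounded length that uses real constants, $+,-,\times,\div$ and comparisons, and never divides by zero.

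Some restriction is unavoidable, since the digits of one real number can encode a whole data set. The first type includes summaries made of data points. The second includes averaged or interpolated quantiles, centroids and moments.

A protocol is *valid* if (1) holds for all $\alpha$ and $F$. Its coverage error and the minimax error are
$$\mathcal E(\alpha)=\sup_F\mathbb E\big|F(\widehat q_\alpha)-(1-\alpha)\big|,\qquad \mathcal R(m,n,r)=\inf_{\text{protocols}}\ \sup_{\alpha\in(0,1)}\mathcal E(\alpha).$$
Our upper bounds are attained by valid selection protocols. Our lower bounds do not assume validity.

### 3.2 Main Contribution: FedCP-R

In this subsection, $r\ge2$, $n\ge10$, and $mr$ exceeds a large universal constant. The remaining cases are covered in Appendix A.4. Set
$$R=\big\lfloor\min(r/2,\,n/10)\big\rfloor,\qquad K=mR,\qquad b=\Big\lfloor\frac n{2R}\Big\rfloor,\qquad L=\big\lfloor\log_2\min(b-1,K)\big\rfloor .$$
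Each agent reserves its first $\lceil n/2\rceil$ scores as a *measuring sample* and forms $R$ disjoint blocks of size $b$ from the others. We close the real line into a circle by gluing $+\infty$ to $-\infty$.

**Definition 3.2 (Ruler).** The ruler of scale $k\in\{0,\dots,L\}$ built from a block is a triple $(U,V,\widehat\Delta)$.

- The *anchor* $U$ is the first score of the block.
- For $k\ge1$, consider the next $2^k$ scores of the block. The *tip* $V$ is the first of them met when moving upward from $U$ around the circle. For $k=0$, $V=+\infty$.
- $\widehat\Delta$ is the fraction of the agent's measuring sample in the arc $(U,V]$.

The server collects $M_k$ rulers of scale $k$ and averages over $B_k$ of them at a time, where
$$M_k=\Big\lfloor\frac K{20}\Big(\frac1L+2^{-(L-k)/4}\Big)\Big\rfloor,\qquad B_k=4\ \ (k<L),\qquad B_L=\lceil2^{-L}M_L\rceil .$$
Note that $\sum_kM_k\le K/2$.

To estimate $F(x)$, the server slides from $x$ to a nearby anchor of the finest scale $L$ and jumps to its tip. It repeats this at each coarser scale until it reaches infinity, where $F$ is known. It then subtracts the estimated mass travelled, and averages over all such paths.

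Formally, unroll the circle into $\mathbb Z\times[-\infty,\infty)$, ordered lexicographically. Repeat every ruler in every copy of the line, with its tip in the next copy if its arc reaches infinity. At scale $k$, let $(U_{y,i},V_{y,i},\widehat\Delta_{y,i})$ be the ruler with the $i$-th anchor strictly above $y$. Put $g_{-1}(z,-\infty)=z$ for $z\in\mathbb Z$, and
$$g_k(y)=\frac1{B_k}\sum_{i=1}^{B_k}\Big[g_{k-1}(V_{y,i})-\widehat\Delta_{y,i}-\frac i{M_k+1}\Big],\qquad \widehat F(x)=g_L(0,x). \tag{2}$$
Define
$$\varepsilon(m,n,r)=\frac1{\sqrt{mn}}+\frac{\log n}{\sqrt{mnr}}+\frac1{mr}.$$

**Theorem 3.3.** *For every continuous $F$ and every $x\in\mathbb R$,*
$$\mathbb E\widehat F(x)=F(x)\qquad\text{and}\qquad\operatorname{Var}\widehat F(x)\le C\,\varepsilon(m,n,r)^2 .$$

The proof is in Appendix A.1. The paths spread over about $2^{-k}M_k$ rulers of scale $k$, each measured with variance about $2^{-k}/n$. Scale $k$ therefore contributes $1/(nM_k)$, and the sum over scales is $O(L^2/(nK))$.

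The function $\widehat F$ need not be monotone, so we invert it by counting.

> **Algorithm 1 (FedCP-R).**
> 1. The server lists $M_k$ ruler tasks for each scale $k$, and $N=\lfloor K/2\rfloor$ reference tasks. The seed assigns them to the $K$ blocks by a uniformly random injection.
> 2. For a ruler task, the agent sends the ruler. For a reference task, it sends the first score of the block. Call the reference scores $G_1,\dots,G_N$.
> 3. For $t\in[0,1]$, the server sets $N_t=\#\{i:\widehat F(G_i)\le t\}$ and $T_t=G_{(N_t+1)}$, with $G_{(N+1)}=+\infty$.
> 4. With $\beta=\sup_t|\mathbb EF(T_t)-t|$, it returns $\widehat q_\alpha=T_{1-\alpha+\beta}$ if $\alpha\ge\beta$, and $+\infty$ otherwise.

**Theorem 3.4.** *FedCP-R is valid and satisfies $\mathcal E(\alpha)\le C\,\varepsilon(m,n,r)$ for every $\alpha\in(0,1)$.*

The proof is in Appendix A.2. The sets are nested, so they also define valid p-values.

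**Computation.** Each agent sends at most $r$ scores and $r/2$ counts. With sorting and prefix sums, the server computes all the $T_t$ in time $O(mr\log(mr))$. The scores enter only through comparisons, so $\beta$ depends only on $(m,n,r)$. Like the coverage table of Humbert et al. (2023), it can be computed in advance. Any upper bound on $\beta$ of order $\varepsilon(m,n,r)$ can be used instead.

## 4 Optimality

### 4.1 Reduction to Order Statistics

In a *rank protocol*, the seed determines sets $A_1,\dots,A_m$ of $r$ ranks each, and agent $j$ sends its order statistics with ranks in $A_j$. The server returns one of these scores or $\pm\infty$, using only the seed, the level and the relative order of the scores received. The law of $F(\widehat q_\alpha)$ is then the same for all continuous $F$. The quantile-of-quantiles estimator is an example.

**Proposition 4.1.** *Suppose that a protocol with budget $r$ satisfies $\mathcal E\le f$ on a compact interval of levels, where $f$ is continuous. For every $\eta>0$, some rank protocol with budget $r$ satisfies $\mathcal E\le f+\eta$ on that interval.*

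The proof is in Appendix A.3.

### 4.2 The Minimax Rate

**Theorem 4.2.** *For all $m,n\ge1$,*
$$\mathcal R(m,n,1)\asymp\frac1{\sqrt m\,n^{1/4}}+\frac1m ,$$
*and for all $2\le r\le n$,*
$$\mathcal R(m,n,r)\asymp\frac1{\sqrt{mn}}+\frac{\log n}{\sqrt{mnr}}+\frac1{mr}.$$

The proof is in Appendix A.4. The budget needed for the centralized rate is therefore of order
$$\log^2n+\sqrt{n/m}.$$

**Particular cases.** A single agent needs $\sqrt n$ scores, as the naive argument predicts. The budget decreases as agents join, down to $\log^2n$. When $m\ge n$, one score per agent loses a factor $n^{1/4}$ relative to centralized calibration, while two scores lose only a factor $\log n$.

### 4.3 The Exact Constant

**Theorem 4.3.** *Fix $r\ge2$. As $n\to\infty$, both $\liminf_{m\to\infty}\sqrt{mn}\,\mathcal R(m,n,r)$ and $\limsup_{m\to\infty}\sqrt{mn}\,\mathcal R(m,n,r)$ equal*
$$(1+o(1))\,\sqrt{\frac2\pi}\cdot\frac{\log n}{\pi\sqrt{r-1}} .$$

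The proof is in Appendix A.5. The factor $\sqrt{2/\pi}$ is the mean absolute value of a standard Gaussian variable. The appearance of $r-1$ shows that, to first order, the information is carried by the gaps between the scores of an agent. This explains why $r=1$ has a different rate.

The constant is attained by a different protocol from FedCP-R. Each agent sends order statistics whose ranks form a cyclic arithmetic progression, with a uniform start and a log-uniform step.

### 4.4 Small Miscoverage Rates

Outlier detection and multiple testing use very small levels, where the centralized error is far below $(mn)^{-1/2}$. Matching it costs one more logarithm.

**Theorem 4.4.** *Let $m\ge n\ge2$.*

*(i) Some valid protocol with $r\le C\log^3n$ satisfies $\mathcal E(\alpha)\le C\sqrt{\alpha/(mn)}$ for all $\alpha\ge1/(mn)$.*

*(ii) If a protocol satisfies $\mathcal E(\alpha)\le A\sqrt{\alpha/(mn)}$ for all $\alpha\ge1/(mn)$, and $n$ is large enough in terms of $A$, then $r\ge cA^{-2}\log^3n$.*

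The proof is in Appendix A.6.

## 5 Discussion

With many agents, one message of polylogarithmic size per agent can replace the pooled calibration set at every level. Theorem 4.2 gives the whole trade-off between message size and coverage error.

The results have limits. The agents must share a score distribution, since a ruler measured by one agent is applied to the scores of another. The level may be chosen after communication, but our guarantees require it to be independent of the calibration data. The messages are not differentially private. Finally, the constants in FedCP-R are not optimized, and we report no experiments. A finite-sample version of the protocol behind Theorem 4.3 would be a natural next step.

## Appendix A: Proofs

All the protocols we construct use the scores only through comparisons. When analyzing them, we apply $F$ and assume that the scores are uniform on $[0,1]$. Then $-\infty$ and $+\infty$ become $0$ and $1$, the circle becomes $\mathbb R/\mathbb Z$, and the unrolled circle becomes $\mathbb R$.

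### A.1 Proof of Theorem 3.3

We have $K\ge mr/20$, so $K$ is large. The definitions give
$$2\le L\le\log_2n,\qquad 2^L\le K,\qquad 2^{-L}\le C\Big(\frac Rn+\frac1K\Big),\qquad M_k\ge\frac K{40}\Big(\frac1L+2^{-(L-k)/4}\Big).$$
Moreover $M_k$ is nondecreasing in $k$, and $B_k<M_k/2$.

Index the rulers by their tasks $(k,i)$, and let $\Delta_{ki}$ be the length of the arc $I_{ki}=(U_{ki},V_{ki}]$. The pairs $(U_{ki},V_{ki})$ are independent of one another, of the assignment and of the measuring samples. Each anchor is uniform. For $k\ge1$, $\Delta_{ki}\sim\mathrm{Beta}(1,2^k)$ is independent of $U_{ki}$, has density at most $2^k$, and has mean at most $2^{-k}$.

**Step 1: decomposition.** Let $J_{ki}$ be the arc formed by the $B_k$ spacings between scale-$k$ anchors that precede $U_{ki}$. Ruler $(k,i)$ appears in $g_k(y)$ exactly when $y\in J_{ki}$. Define probability measures and weights by
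$$\mu_L=\delta_x,\qquad w_{ki}=\frac{\mu_k(J_{ki})}{B_k},\qquad \mu_{k-1}=\sum_iw_{ki}\,\delta_{V_{ki}} .$$
Then $\sum_iw_{ki}=1$. The measure $\mu_k$ depends only on the scales above $k$. The weights $w_{ki}$ depend only on $\mu_k$ and the scale-$k$ anchors.

Subtracting $y$ in (2) and iterating gives
$$\widehat F(x)-x=\sum_{k=0}^L\xi_k+\Xi,$$
where
$$\xi_k=\int\frac1{B_k}\sum_{l=1}^{B_k}\Big(U_{y,l}-y-\frac l{M_k+1}\Big)\mu_k(dy),\qquad \Xi=\sum_{k,i}w_{ki}(\Delta_{ki}-\widehat\Delta_{ki}).$$
For fixed $y$, $U_{y,l}-y$ is the $l$-th of $M_k$ uniform order statistics. So $\xi_k$ is centered given the scales above $k$, and the $\xi_k$ are orthogonal. Also, $\Xi$ is centered given the anchors, tips and assignment. This proves unbiasedness.

**Step 2: the weights spread out.** We claim that
$$Q_k:=\mathbb E\sum_iw_{ki}^2\le 8\cdot2^k/M_k. \tag{3}$$
First, $Q_L\le1/B_L\le2^L/M_L$.

For $k<L$, let $\kappa(u)=B_k^{-2}\,\mathbb E\#\{i:\ 0\in J_{ki},\ u\in J_{ki}\}$. By independence and rotation invariance,
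$$Q_k=\mathbb E\iint\kappa(y'-y)\,\mu_k(dy)\,\mu_k(dy').$$
We have $\kappa(0)=1/4$. Since $|J_{ki}|\sim\mathrm{Beta}(B_k,M_k-B_k)$, we also have $\int\kappa=B_k^{-2}\sum_i\mathbb E|J_{ki}|^2\le2/M_k$.

Expand $\mu_k$ over the tips of scale $k+1$. Given their weights and anchors, these tips are independent with density at most $2^{k+1}$. Separating diagonal and off-diagonal terms gives
$$Q_k\le\frac{Q_{k+1}}4+\frac{2^{k+2}}{M_k}.$$
As $M_{k+1}\ge M_k$, (3) follows by downward induction.

**Step 3: the terms $\xi_k$.** The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) states that a function $Z$ of independent variables satisfies $\operatorname{Var}Z\le\sum_i\mathbb E(Z-Z_i)^2$ whenever $Z_i$ does not depend on the $i$-th variable.

Condition on $\mu_k$. Take $Z=\int B_k^{-1}\sum_{l\le B_k}(U_{y,l}-y)\,\mu_k(dy)$, and let $Z_i$ be the same quantity with anchor $i$ deleted. The deletion affects only points $y\in J_{ki}$. For these, it replaces $U_{ki}$ by an anchor at most $B_k$ positions further. Hence
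$$0\le Z_i-Z\le w_{ki}|J'_{ki}|,$$
where $J'_{ki}$ is formed by the $B_k$ spacings that follow $U_{ki}$.

Given $J_{ki}$, the ratio $|J'_{ki}|/(1-|J_{ki}|)$ is $\mathrm{Beta}(B_k,M_k-2B_k)$, whose second moment is at most $8B_k^2/M_k^2$. Thus $\mathbb E\xi_k^2\le8B_k^2Q_k/M_k^2$. This yields
$$\mathbb E\xi_L^2\le\frac{8B_L}{M_L^2}\le C\Big(\frac1{mn}+\frac1{K^2}\Big),\qquad \mathbb E\xi_k^2\le\frac{C\,2^k}{M_k^3}\le\frac{C\,2^{-(L-k)/4}}{K^2}\quad(k<L).$$

**Step 4: the term $\Xi$.** Given the anchors, tips and assignment, the variance of $\Xi$ is at most
$$\frac2n\sum_{j=1}^m\int\Big(\sum_{(k,i)\text{ assigned to }j}w_{ki}\mathbf 1_{I_{ki}}\Big)^2 .$$
Two distinct tasks go to the same agent with probability $(R-1)/(K-1)\le1/m$. With $h_k=\sum_iw_{ki}\mathbf 1_{I_{ki}}$, we obtain
$$\mathbb E\Xi^2\le\frac2n\sum_k2^{-k}Q_k+\frac2{mn}\,\mathbb E\int\Big(\sum_kh_k\Big)^2 .$$
By (3), the first term is at most $CL^2/(nK)$. Since $0\le h_k\le1$ and $\mathbb E\int h_k\le2^{-k}$, Minkowski's inequality bounds the last expectation by $(\sum_k2^{-k/2})^2\le12$.

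Adding the bounds of Steps 3 and 4 proves the theorem. ∎

### A.2 Proof of Theorem 3.4

Let $\sigma^2$ be the variance bound of Theorem 3.3. Fix $t$ and put
$$D=\#\{i:|\widehat F(G_i)-G_i|\ge|G_i-t|\}.$$
The reference scores are independent of $\widehat F$, so Chebyshev's inequality gives
$$\mathbb ED\le N\int_{\mathbb R}\min(1,\sigma^2/u^2)\,du=4N\sigma .$$

We have $|N_t-\#\{i:G_i\le t\}|\le D$. If $|T_t-t|>u$, then one of the intervals $(t-u,t]$ and $(t,t+u]$ lies in $[0,1]$ and contains at most $D$ reference scores. By the Chernoff bound,
$$\mathbb P(|T_t-t|>u)\le\mathbb P(D\ge Nu/2)+2e^{-Nu/8}.$$
Integrating over $u$ gives $\mathbb E|T_t-t|\le8\sigma+16/N\le C\varepsilon(m,n,r)$.

By the definition of $\beta$, step 4 of the algorithm ensures $\mathbb EF(\widehat q_\alpha)\ge1-\alpha$. It also gives
$$\mathcal E(\alpha)\le\beta+\sup_t\mathbb E|T_t-t|\le2\sup_t\mathbb E|T_t-t|. \tag{4}$$
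This last argument applies to any comparison-based family $(T_t)$, and we reuse it below. ∎

### A.3 Proof of Proposition 4.1

It suffices to find, for a finite set of levels, a rank protocol whose error exceeds the original one by at most $\eta$. Other levels are then rounded to a fine grid, and $\eta$ is adjusted.

The permutations that sort the local samples are uniform and independent of the sorted samples. We include them in the seed, so each agent starts from a sorted sample.

**Claim.** *For every $N$, there are disjoint intervals $I_1<\dots<I_N$ with midpoints $x_1,\dots,x_N$ and, for each seed, sets $A_j$ of $r$ ranks and functions $\chi_\alpha$ with the following property. The identity*
$$\mathbf 1\{z\le\widehat q_\alpha\}=\chi_\alpha\big(\text{relative order of }z\text{ and the }S^{(j)}_{(\ell)},\ \ell\in A_j,\ j\le m\big) \tag{5}$$
*holds whenever $z$ and the $mn$ scores are distinct midpoints. It holds with probability at least $1-\eta/2$ when they are drawn independently and uniformly from any prescribed distinct intervals.*

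**The claim implies the proposition.** Let $F$ be the equal mixture of the uniform laws on the intervals. Take $N>2mn$ so large that $mn+1$ draws fall in distinct intervals with probability at least $1-\eta/2$.

Every possible order of the selected scores can be realized by placing the calibration scores at $x_2,x_4,\dots$. Letting $z$ run through $x_1,x_3,\dots$ shows that $\chi_\alpha$ is nonincreasing in the position of $z$. The right side of (5) is therefore $\mathbf 1\{z\le\widehat q'_\alpha\}$ for some rank protocol.

For an independent $S\sim F$,
$$\mathbb E|F(\widehat q_\alpha)-F(\widehat q'_\alpha)|=\mathbb P\big(\mathbf 1\{S\le\widehat q_\alpha\}\ne\mathbf 1\{S\le\widehat q'_\alpha\}\big)\le\eta .$$
The error of a rank protocol does not depend on $F$, so the proposition follows.

**Proof of the claim for selection protocols.** By enlarging the alphabet, we may assume that each agent sends $r$ distinct scores in increasing order. We define two finite Borel colorings.

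- An increasing $n$-tuple is colored by the ranks and symbols that each agent would choose on it, for each seed.
- An increasing $(mr+1)$-tuple is colored by the values of $\mathbf 1\{z\le\widehat q_\alpha\}$, for all seeds, symbols and grid levels, and all ways of dealing its entries to the $m$ messages and to $z$.

Draw a large finite set of independent uniform points. By Lebesgue's density theorem, almost surely every tuple from this set is a density point of its color class. By Ramsey's theorem, if the set is large enough, it contains $N$ points on which both colorings are constant. This gives (5) at these points. The density property gives the second assertion for short enough intervals of equal length around them.

**Proof of the claim for arithmetic protocols.** Given an ordering of the variables, order monomials lexicographically, with the largest variable most significant. The leading term of a nonzero rational function is the ratio of the leading terms of its numerator and denominator.

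Take $I_d=[x_d-1,x_d+1]$ with $x_{d+1}=x_d^{E}$. Given finitely many nonzero rational functions, we can take $x_1$ and $E$ so large that each has the sign of its leading coefficient whenever its variables lie in distinct intervals. Only finitely many functions arise along the branches of the programs, so we fix such a choice.

Fix a seed. The variables of agent $j$ are sorted, so it always follows the same branch. It sends a fixed symbol and fixed rational functions $f_1,\dots,f_r$ of its sorted scores. For nonzero $g$ in the algebra $\mathcal B_j=\mathbb R[f_1,\dots,f_r]$, let $v(g)\in\mathbb Z^n$ be its leading exponent.

Any $r+1$ nonzero elements of $\mathcal B_j$ are algebraically dependent. Functions with distinct leading exponents cannot sum to zero, so two distinct monomials in these elements have the same leading exponent. Hence their vectors $v(g)$ are linearly dependent, and the span of all the $v(g)$ has dimension at most $r$.

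Let $A_j$ be the set of positions that occur as the last nonzero coordinate of a vector in this span. Then $|A_j|\le r$, and we enlarge $A_j$ to size $r$.

Each test made by the server, and the final test $z\le\widehat q_\alpha$, is decided by signs of polynomials in $z$ and the messages. By clearing denominators and Gaussian elimination, every finite-dimensional subspace of $\mathcal B_j$ has a basis with distinct leading exponents and leading coefficients $1$. So each such polynomial is a linear combination of products $z^e\prod_jg_j$, where $g_j$ ranges over such a basis.

These products have distinct leading monomials. Unless the combination is identically zero, its sign is that of the coefficient of the largest product present. Two products are compared at the largest variable where their leading exponents differ. That variable is $z$ or some $S^{(j)}_{(\ell)}$ with $\ell\in A_j$, and which one it is depends only on the relative order of these variables. This proves (5). ∎

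### A.4 Proof of Theorem 4.2

**Upper bound for $r=1$.** Agent $j$ sends its order statistic of rank $\lceil nj/m\rceil$. Let $H$ be the empirical c.d.f. of the messages. Exactly $\lfloor mz/n\rfloor$ of the ranks are at most $z$, for $z\in\{0,\dots,n\}$. For independent $Z,Z'\sim\mathrm{Bin}(n,u)$, it follows that
$$\mathbb EH(u)=\frac{\mathbb E\lfloor mZ/n\rfloor}m,\qquad \operatorname{Var}H(u)=\frac{\mathbb E\big(\lfloor mZ/n\rfloor-\lfloor mZ'/n\rfloor\big)_+}{m^2}.$$
Thus $\mathbb E(H(u)-u)^2\le\sigma^2:=1/(m\sqrt n)+2/m^2$.

For $T_t=H^{-1}(t)$, monotonicity gives $\mathbb P(|T_t-t|>u)\le2\sigma^2/u^2$. Hence $\mathbb E|T_t-t|\le3\sigma$, and we conclude by (4).

**Upper bound for $r\ge2$.** This is Theorem 3.4, except in two cases. If $n<10$, use the protocol for $r=1$. If $mr$ is bounded, return $+\infty$.

For the lower bounds, Proposition 4.1 lets us consider only rank protocols. We write $t=1-\alpha$.

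**The term $1/(mr)$.** For uniform scores, the output is one of $mr$ points, or $0$, or $1$. These points cut $[1/4,3/4]$ into at most $mr+1$ pieces. A piece of length $l$ contributes at least $l^2/4$ to $\int|\widehat q_{1-t}-t|\,dt$. By the Cauchy–Schwarz inequality, the average error over $t\in[1/4,3/4]$ is at least $1/(8(mr+1))$.

**An information inequality.** Let $\phi$ be Lipschitz on $[0,1]$ with $\phi(0)=\phi(1)=0$, and put $F_\theta(u)=u+\theta\phi(u)$.

Consider an agent that sends the order statistics $U_1<\dots<U_r$ of ranks $\ell_1<\dots<\ell_r$. Set $U_0=0$, $U_{r+1}=1$, $\ell_0=0$, $\ell_{r+1}=n+1$, and
$$d_i=\ell_{i+1}-\ell_i,\qquad \Delta_i=U_{i+1}-U_i,\qquad z_i=\frac{\phi(U_{i+1})-\phi(U_i)}{\Delta_i}.$$
The likelihood ratio of its message, for $F_\theta$ against $F_0$, is
$$\prod_{i=1}^r\big(1+\theta\phi'(U_i)\big)\prod_{i=0}^r(1+\theta z_i)^{d_i-1}. \tag{6}$$
Define, with the expectation taken under $F_0$ and over the seed,
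$$I(\phi)=\sum_{\text{agents}}\mathbb E\Big[\sum_{i=1}^r\phi'(U_i)^2+\sum_{i=0}^r(d_i-1)z_i^2\Big]. \tag{7}$$
The polynomial (6) has mean one for all small $\theta$, so its coefficients of degree one and two have mean zero. Hence the derivative of the log-likelihood at $\theta=0$ is centered, and $I(\phi)$ is the Fisher information.

**Lemma A.1.** *Every rank protocol satisfies*
$$\mathcal E(1-t)\ge\frac{|\phi(t)|}{10}\min\big\{\|\phi'\|_\infty^{-1},\ I(\phi)^{-1/2}\big\}.$$

*Proof.* Let $\theta$ be half of the minimum, and let $P_\theta$ be the law of the seed and the messages. Since $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$, (6) gives $\mathrm{KL}(P_0\|P_\theta)\le\theta^2I(\phi)\le1/4$. By Pinsker's inequality, the measure $\min(P_0,P_\theta)$ has mass at least $1/2$.

The function $F_\theta$ is $3/2$-Lipschitz, so every $q\in[0,1]$ satisfies
$$|F_\theta(q)-t|+\tfrac32|F_0(q)-t|\ge\theta|\phi(t)|.$$
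Take $q=\widehat q_{1-t}$, clipped to $[0,1]$, and integrate against $\min(P_0,P_\theta)$. This gives $\frac52\mathcal E(1-t)\ge\theta|\phi(t)|/2$. ∎

**The term $1/\sqrt{mn}$.** Take $\phi(u)=\min(u,1-u)$ and $t=1/2$. Then $I(\phi)\le mn$, and Lemma A.1 applies.

**The case $r=1$.** Let $\rho=1/(8\sqrt n)$ and $\phi_t(u)=(\rho-|u-t|)_+$ for $t\in[1/4,3/4]$. These functions are supported in $[1/8,7/8]$, so (7) gives
$$\int_{1/4}^{3/4}I(\phi_t)\,dt\le m\Big(2\rho+64n\cdot\frac{2\rho^3}3\Big)\le3m\rho .$$
Some $t$ has $I(\phi_t)\le6m\rho$, and Lemma A.1 gives an error of at least $c\min(n^{-1/2},m^{-1/2}n^{-1/4})$. If $m\ge\sqrt n$, this is the required term. Otherwise $m^{-1/2}n^{-1/4}\le1/m$, which is already covered.

**The logarithmic term.** For $0<\rho_0<\rho_1\le1/4$ and $t\in[\rho_1,1-\rho_1]$, let
$$\psi(u)=\min\Big\{\log\frac{\rho_1}{\rho_0},\ \Big(\log\frac{\rho_1}{|u|}\Big)_+\Big\},\qquad \psi_t(u)=\psi(u-t).$$
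Then $\|\psi'\|_\infty\le1/\rho_0$, $\int\psi'^2\le2/\rho_0$ and $\int\psi^2\le4\rho_1$. Since $\psi$ is a 1-Lipschitz function of $\log|u|$,
$$\int_{\mathbb R}\big(\psi(u+\Delta)-\psi(u)\big)^2du\le\Delta\int_{\mathbb R}\log^2|1+1/u|\,du=\pi^2\Delta .$$
Indeed, each of the ranges $u<-1$, $-1<u<0$ and $u>0$ contributes $\pi^2/3$ to the last integral.

As $\Delta_i\sim\mathrm{Beta}(d_i,n+1-d_i)$, we have $\mathbb E[(d_i-1)/\Delta_i]\le n$. So each gap, whatever its length, satisfies
$$\int\mathbb E\big[(d_i-1)z_i^2\big]\,dt\le\pi^2n\qquad\text{for }\phi=\psi_t. \tag{8}$$
Take $\rho_0=n^{-1/3}$ and $\rho_1=n^{-1/6}$, with $n\ge4^6$. Then
$$\int_{\rho_1}^{1-\rho_1}I(\psi_t)\,dt\le m\Big(\frac{2r}{\rho_0}+\pi^2(r+1)n\Big)\le22\,mnr. \tag{9}$$
Some $t\in[1/4,3/4]$ has $I(\psi_t)\le44\,mnr$. Since $\psi_t(t)=(\log n)/6$, Lemma A.1 gives an error of at least $c\log n/\sqrt{mnr}$. For $n<4^6$, this term is at most $C/\sqrt{mn}$. ∎

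### A.5 Proof of Theorem 4.3

#### Lower bound

Fix $\gamma\in(0,1/4)$ and a large $n$. Use $\psi_t$ with $\rho_0=(\log n)/n$ and $\rho_1=1/\log n\le\gamma/2$. Its height $h=\log(\rho_1/\rho_0)$ is equivalent to $\log n$.

For each $m$, apply Proposition 4.1 and fix the best value of the seed. This gives a deterministic rank protocol whose error $\mathcal E_m(1-t)$, averaged over $t\in[\gamma,1-\gamma]$, is at most $\mathcal R(m,n,r)+1/m$.

Pass to a subsequence that attains the lower limit in the theorem, and along which the proportion of agents using each set of ranks converges. Then $I(\psi_t)/m$ converges to some $\bar I(t)>0$.

By (6), whose coefficients are bounded, the model $F_\theta=\mathrm{id}+\theta\psi_t$ is locally asymptotically normal with information $\bar I(t)$. For small $\theta$, its $t$-quantile is $q_\theta=t-\theta h$, and
$$|F_\theta(q)-t|\ge(1-|\theta|/\rho_0)\,|q-q_\theta|\qquad\text{for }q\in[0,1].$$

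We use the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5). It states here that any sequence of estimators $\widehat q$ satisfies
$$\sup_{\Theta\text{ finite}}\ \liminf_m\ \max_{\theta\in\Theta/\sqrt m}\ \sqrt m\,\mathbb E_\theta|\widehat q-q_\theta|\ \ge\ \mathbb E\big|\mathcal N\big(0,h^2/\bar I(t)\big)\big| .$$
Hence $\liminf_m\sqrt m\,\mathcal E_m(1-t)\ge\sqrt{2/\pi}\,h\,\bar I(t)^{-1/2}$.

The $r-1$ inner gaps of an agent obey (8). For the two outer gaps, $z_i\neq0$ forces $\Delta_i\ge\gamma/2$, so each contributes at most $4n\gamma^{-2}\int\psi^2$ after integration over $t$. Therefore
$$\int_\gamma^{1-\gamma}\bar I(t)\,dt\le\frac{2r}{\rho_0}+\pi^2(r-1)n+\frac{32n\rho_1}{\gamma^2}=(1+o(1))\,\pi^2(r-1)n .$$
Fatou's lemma and Jensen's inequality give the lower bound up to a factor $\sqrt{1-2\gamma}$. Finally, let $\gamma\to0$.

#### Upper bound

Let $n$ be large. Put $d_n=\lfloor n/\sqrt{\log n}\rfloor$, $k_n=\lfloor n/\log n\rfloor$ and $h_n=\sum_{d\le d_n}1/d$, so that $h_n\sim\log n$.

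**The messages.** Independently for each agent, the seed draws a uniform rank $\ell$ and a step $D\le d_n$ with $\mathbb P(D=d)=1/(h_nd)$. The agent sends the order statistics $U_0,\dots,U_{r-1}$ of ranks $\ell+iD$ modulo $n$.

Write $\delta=D/n$ and $\Delta_i=U_{i+1}-U_i$ modulo $1$. Given $D$, the gaps $\Delta_0,\dots,\Delta_{r-2}$ are the first coordinates of a $\mathrm{Dirichlet}(D,\dots,D,n-(r-1)D)$ vector. Each has mean $\delta$ and variance at most $\delta/n$. By rotation invariance, each $U_i$ is uniform and independent of $D$ and the gaps.

**The estimator.** Let $H$ be the empirical c.d.f. of the $mr$ scores received, and let $e=H-\mathrm{id}$. The server knows the quantities $\Delta_i^H=\Delta_i+e(U_{i+1})-e(U_i)$, since they are the $H$-masses of the gaps.

With $\omega_k(u)=\exp(2\pi\mathrm iku)$, it estimates the Fourier coefficients $e_k=\int e\,\omega_{-k}$. For $0<|k|\le k_n$, define
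$$\chi_k(D)=\mathbb E[\omega_k(\Delta_0)-1\mid D],\qquad \Lambda_k=\mathbb E\big[|\chi_k(D)|^2/\delta\big],$$
$$Z_k=\frac1{\Lambda_k\,m(r-1)}\sum_{\text{agents}}\frac{\overline{\chi_k(D)}}\delta\sum_{i=0}^{r-2}\omega_{-k}\big(H(U_i)\big)\,\big(\Delta^H_i-\delta\big).$$
Step 3 below shows that $\Lambda_k>0$. Let $Z_0=1/2-\bar\ell/(n+1)$, where $\bar\ell$ is the average local rank of the scores received.

Put $P=\sum_{|k|\le k_n}Z_k\omega_k$, which is real. Let $\iota$ be the indicator of $[m^{-1/4},1-m^{-1/4}]$. The server sets
$$T_t=H^{-1}\big(t+\iota(t)P(t)\big)$$
and applies step 4 of Algorithm 1.

**Step 1: linearization as $m\to\infty$.** In this step, constants may depend on $n$ and $r$. The process $\sqrt m\,e$ is an average of $r$ uniform empirical processes. It is therefore asymptotically equicontinuous, and its supremum norm is bounded in $L^2$.

For $k\ne0$, let $N_k$ be $Z_k$ with $H$ replaced by the identity. By Taylor's formula, up to $O(\|e\|_\infty^2)$, the difference $Z_k-N_k$ is the average over agents of $\lambda(e)$, where
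$$\lambda(f)=\frac{\overline{\chi_k(D)}}{\Lambda_k\delta(r-1)}\sum_i\omega_{-k}(U_i)\Big[f(U_{i+1})-f(U_i)-2\pi\mathrm ik\,f(U_i)(\Delta_i-\delta)\Big].$$
For fixed bounded $f$, the independence of $U_i$ and $(D,\Delta_i)$ gives $\mathbb E\lambda(f)=\int f\omega_{-k}$. Also $|\lambda(f)|=O(\|f\|_\infty)$.

With high probability, $\sqrt m\,e$ is uniformly close to one of finitely many fixed functions. The law of large numbers applied to these functions gives
$$Z_k=e_k+N_k+o_P(m^{-1/2}).$$
For $k=0$, set $N_0=Z_0-e_0$. This is the average of the differences between the scores received and their means given their ranks. It is centered, with variance at most $1/(mn)$.

With probability tending to one, $T_t-t=\iota(t)P(t)-e(T_t)+O(1/m)$ for all $t$. Equicontinuity and $e(0)=e(1)=0$ then give, uniformly in $t$,
$$T_t-t=\iota(t)W(t)+o_P(m^{-1/2}),$$
where
$$W=\sum_{|k|\le k_n}N_k\omega_k-\Big(e-\sum_{|k|\le k_n}e_k\omega_k\Big). \tag{10}$$
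The remainder is also $o(m^{-1/2})$ in $L^1$. Indeed, $|T_t-t|\le\|P\|_\infty+\|e\|_\infty+1/m$ and $|Z_k|\le|N_k|+O(\|e\|_\infty)$, and these bounds are $O(m^{-1/2})$ in $L^2$.

Each $W(t)$ is an average of $m$ i.i.d. centered variables, bounded uniformly in $t$. Hence $\beta=o(m^{-1/2})$. By (4) and the central limit theorem,
$$\limsup_m\sqrt m\,\mathcal R(m,n,r)\le\sqrt{2/\pi}\,\sup_t\big(m\,\mathbb EW(t)^2\big)^{1/2}, \tag{11}$$
and the right side does not depend on $m$.

**Step 2: the variance.** From now on, $o(1)$ refers to $n\to\infty$.

The function $t\mapsto\mathbf 1\{U\le t\}-t-(1/2-U)$ is a sawtooth function of $t-U$, with Fourier coefficients of modulus $1/(2\pi|k|)$. So the term in parentheses in (10) has variance at most $1/(mk_n)$ at every $t$. Both this and the variance of $N_0$ are $o(\log^2n)/(mn)$.

For $k\ne0$, an agent's contribution to $N_k$ is $\omega_{-k}(U_0)$ times a function of $D$ and the gaps. These $N_k$ are therefore orthogonal.

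Given $D$, the Dirichlet law gives
$$\mathbb E[\Delta_i-\delta\mid U_0,\dots,U_i]=-\frac\delta{1-i\delta}\sum_{l<i}(\Delta_l-\delta).$$
Since $r\delta\le1/2$, this has $L^2$ norm at most $2r\delta\sqrt{\delta/n}$. Bounding the cross terms by the Cauchy–Schwarz inequality, we get
$$\mathbb E\Big[\Big|\sum_i\omega_{-k}(U_i)(\Delta_i-\delta)\Big|^2\ \Big|\ D\Big]\le(r-1)(1+2r^2\delta)\frac\delta n .$$
As $\delta\le(\log n)^{-1/2}$, it follows that
$$\mathbb E\Big|\sum_{0<|k|\le k_n}N_k\omega_k(t)\Big|^2\le\frac{1+o(1)}{(r-1)mn}\sum_{0<|k|\le k_n}\frac1{\Lambda_k}. \tag{12}$$

**Step 3: the sum.** We have $\Lambda_{-k}=\Lambda_k$. For $1\le k\le k_n$, put $y_d=kd/n$. A second-order expansion of $\omega_k$ around $d/n$ gives
$$\big|\chi_k(d)-(\exp(2\pi\mathrm iy_d)-1)\big|\le2\pi^2y_d\,k/n .$$
Therefore
$$\Lambda_k=\frac k{h_n}\sum_{d\le d_n}\frac kn\Big(\frac{2|\sin\pi y_d|}{y_d}+O(k/n)\Big)^2 .$$
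This is a Riemann sum of mesh $k/n\le1/\log n$, over a range of length $kd_n/n\sim k/\sqrt{\log n}$. Since $\int_0^\infty4y^{-2}\sin^2(\pi y)\,dy=2\pi^2$, we have
$$\Lambda_k\ge(1-o(1))\frac{2\pi^2k}{h_n}\qquad\text{uniformly for }\log n\le k\le k_n .$$
For $k<\log n$, keeping only the terms with $y_d\le1/2$ gives $\Lambda_k\ge c(k/h_n)\min(1,k/\sqrt{\log n})$. These $k$ contribute $O(\log^{3/2}n)$ to the sum. Hence
$$\sum_{0<|k|\le k_n}\frac1{\Lambda_k}\le(1+o(1))\frac{\log^2n}{\pi^2}.$$
Together with (10), (11) and (12), this proves the upper bound. ∎

### A.6 Proof of Theorem 4.4

**(i)** For each power of two $\nu\le n$, including $\nu=1$, every agent computes the maxima of $n_\nu=\lfloor n/\nu\rfloor$ disjoint groups of $\nu$ scores. These maxima are i.i.d. with c.d.f. $F^\nu$.

The agents run the protocol of Theorem 4.2 on them, with budget $\min(n_\nu,\lceil\log^2n\rceil+1)$. Since $m\ge n$, its error on the scale of $F^\nu$ is at most $C/\sqrt{mn_\nu}$. Each agent also sends its first group maximum for each $\nu$, and its overall maximum. The total is at most $C\log^3n$ scores.

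We first construct thresholds $T(\alpha)$ such that
$$\mathbb E|F(T(\alpha))-(1-\alpha)|\le C_0\sqrt{\alpha/(mn)}\qquad\text{for }\alpha\ge1/(mn). \tag{13}$$
We use the inequality $|x^{1/\nu}-y^{1/\nu}|\le|\log x-\log y|/\nu$ on $(0,1]$. We also use Rényi's representation: for $m$ uniform variables, $-\log U_{(l)}$ is distributed as $\sum_{i=l}^mE_i/i$, with independent standard exponential $E_i$.

*Case $\alpha>1/2$.* Use the protocol with $\nu=1$.

*Case $1/n<\alpha\le1/2$.* Choose $\nu\ge2$ with $1/2<\alpha\nu\le1$, so that $z=(1-\alpha)^\nu\ge1/4$. Let $T'$ be the threshold of the $\nu$-th protocol for target coverage $z$. Let $T''$ be the $\lceil m/8\rceil$-th smallest of the first group maxima. Put $T(\alpha)=\max(T',T'')$.

On the event $F^\nu(T'')\in[1/16,1/4]$,
$$|\log F^\nu(T(\alpha))-\log z|\le16\,|F^\nu(T')-z| .$$
The complementary event has probability at most $Ce^{-cm}$. There, the left side is at most $|\log F^\nu(T'')|+\log4$, which is bounded in $L^2$ by Rényi's representation. The error is thus at most
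$$\frac C\nu\Big(\frac1{\sqrt{mn_\nu}}+e^{-cm}\Big)\le C\sqrt{\frac\alpha{mn}},$$
where we used $n_\nu\le m$ and $\nu^2n_\nu\ge n/(4\alpha)$.

*Case $1/(mn)\le\alpha\le1/n$.* Let $z=(1-\alpha)^n\ge1/4$. Take for $T(\alpha)$ the $\lceil mz\rceil$-th smallest overall maximum, an estimator considered by Humbert et al. (2023).

Rényi's sum has at most $2mn\alpha$ terms, all with $i\ge m/4$. So $-\log F^n(T(\alpha))$ has mean $-\log z+O(1/m)$ and variance at most $32n\alpha/m$. Its mean distance to $-\log z$ is therefore at most $C\sqrt{n\alpha/m}$, and dividing by $n$ gives (13).

*Validity.* Let $\alpha'=\alpha-C_0\sqrt{\alpha/(mn)}$. Return $T(\alpha')$ if $\alpha'\ge1/(mn)$, and $+\infty$ otherwise. By (13), this is valid, and its error is at most $(2C_0+1)\sqrt{\alpha/(mn)}$ in both cases.

**(ii)** Take $\rho_0=n^{-1/3}$ and $\rho_1=n^{-1/6}$. By Proposition 4.1, some rank protocol has error at most $2A\sqrt{\alpha/(mn)}$ for $\alpha\in[\rho_1,1/2]$. Lemma A.1 gives
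$$2A\sqrt{\frac\alpha{mn}}\ge\frac{\log n}{60}\min\big\{n^{-1/3},\ I(\psi_{1-\alpha})^{-1/2}\big\}.$$
The left side is at most $2A/n$, so for large $n$ the minimum must be its second term. Hence
$$I(\psi_{1-\alpha})\ge\frac{c\,mn\log^2n}{A^2\alpha}.$$
Integrating over $\alpha\in[\rho_1,1/2]$ and comparing with (9) gives $r\ge cA^{-2}\log^3n$. ∎
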